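# Fast convergence of split closures: $2^{\Theta(n)}$ directions are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pashkovich showed that each inequality of the integer hull of a rational polyhedron in $\mathbb R^n$ can be derived in finitely many rounds of split cuts from $n+1$ directions fixed in advance. We study how many directions make the derivation fast. We prove that $O(n^{3/2}4^n)$ directions suffice to lower the integrality gap by one within a number of rounds that depends only on $n$. With fewer than $2^{n-2}$ directions, the same task can take a number of rounds exponential in the encoding length. We also show that $(\log n)^{O(n)}$ directions per bit of precision give a number of rounds polynomial in the whole input, including the dimension. Here too exponentially many directions are necessary, even for polytopes defined by $2n$ inequalities.

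For a finite set $\mathcal D\subseteq\mathbb Z^n$ of *directions* and a polyhedron $Q\subseteq\mathbb R^n$, put
$$\mathcal S_{\mathcal D}(Q):=Q\cap\bigcap_{d\in\mathcal D}\operatorname{conv}\big(Q\cap\{x: dx\in\mathbb Z\}\big).$$
We write $\mathcal S^t_{\mathcal D}(Q)$ for the result of $t$ rounds of this operation. If $Q$ is rational, each $\mathcal S^t_{\mathcal D}(Q)$ is a rational polyhedron by Meyer's theorem, see [6]. Allowing all of $\mathbb Z^n$ gives the split closure of Cook, Kannan and Schrijver [8].

Let $Q$ be a nonempty rational polyhedron. An inequality $cx\le\alpha$ with integer data is *admissible* if it holds on $Q\cap\mathbb Z^n$ and $cx$ is bounded above on $Q$. Its *gap* is $G:=\max\{0,\lfloor\max_Q cx\rfloor-\alpha\}$. Its *$\mathcal D$-rank* is the least $t$ such that it holds on $\mathcal S^t_{\mathcal D}(Q)$. If $Q$ has no integer point, then $0x\le-1$ is admissible and has gap $1$. Its $\mathcal D$-rank is the number of rounds needed to reach the empty set.

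Pashkovich [13] proved finiteness of the split rank by constructing, for a given inequality, at most $n+1$ directions for which the $\mathcal D$-rank is finite. The number of rounds in that argument depends on the data, and fixed directions can indeed be slow: Basu, Conforti, Di Summa and Jiang [3] give examples for the coordinate directions.

Few rounds suffice if the number of directions is unrestricted. Cook, Coullard and Turán [7] showed that a polytope without integer points has Chvátal rank bounded in terms of $n$. Their induction uses one direction for each node of an enumeration tree, which amounts to $n^{O(n)}$ directions. The theorem of Reis and Rothvoss [14] gives trees of size $(\log n)^{O(n)}$. Our main result shows that the true number of directions is singly exponential.

**Theorem 1.**

(a) *For every $n$ there is a number $T(n)$ with the following property. For every nonempty rational polyhedron in $\mathbb R^n$ and every admissible inequality with gap $G$, there is a set $\mathcal D$ with*
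$$|\mathcal D|\le\binom{n+2}{2}\binom{2n}{n}+1=O(n^{3/2}4^n)$$
*for which the $\mathcal D$-rank of the inequality is at most $1+T(n)\,G$.*

(b) *For all $n\ge3$ and $N\ge1$ there is a rational polytope $Q\subseteq\mathbb R^n$ without integer points, of encoding length $O_n(\log 2N)$, such that $\mathcal S^t_{\mathcal D}(Q)\ne\varnothing$ whenever $|\mathcal D|<2^{n-2}$ and $t\le N/12$.*

Thus $2^{\Theta(n)}$ directions are necessary and sufficient to refute all polytopes without integer points in a bounded number of rounds. For $n\ge5$, part (b) also shows that no choice of $n+1$ directions makes the argument of [13] polynomial.

Bhardwaj and Narayanan [4] recently proved that the split rank is polynomial in the encoding length $L$, even in variable dimension. They choose a direction for each point to be cut off and bound its bit size, which yields a set of $2^{\mathrm{poly}(L)}$ directions. Our second theorem obtains polynomially many rounds from far fewer directions.

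**Theorem 2.**

(a) *Let $n\ge3$, let $Q=\{x\in\mathbb R^n:Ax\le b\}$ be nonempty and have $m\ge1$ rows, and let $cx\le\alpha$ be admissible. Suppose that all entries are integers of at most $\varphi$ bits. Then there is a set $\mathcal D$ with $|\mathcal D|\le(\log n)^{O(n)}\varphi$ for which the $\mathcal D$-rank of $cx\le\alpha$ is at most $n^{O(1)}m\varphi$.*

(b) *For every even $n\ge4$ there is a polytope $Q\subseteq\mathbb R^n$ without integer points, defined by $2n$ inequalities with $O(n)$-bit entries, such that $\mathcal S^t_{\mathcal D}(Q)=\varnothing$ implies $|\mathcal D|\cdot t\ge2^{n/2}/24$.*

Theorem 2 also applies to sequential convexification, in which one step replaces $Q$ by $\operatorname{conv}(Q\cap\{x:dx\in\mathbb Z\})$ for a single $d$. By the theorem of Balas [1], $n$ steps suffice for polytopes in $[0,1]^n$. One sweep through $\mathcal D$ is at least as strong as a round, and $\ell$ steps are at most as strong as $\ell$ rounds with the same directions. So for general integer variables, $(\log n)^{O(n)}m\varphi^2$ steps suffice for each inequality, and $2^{n/4}/5$ steps can be necessary.

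The upper bounds are existence results. The number $T(n)$ comes from a compactness argument, and we do not estimate it. We leave open whether $(\log n)^{O(n)}$ can be replaced by $2^{O(n)}$ in Theorem 2(a).

The following facts are immediate from the definition.

**Observation 3.** *The operator $\mathcal S_{\mathcal D}$ is monotone with respect to inclusion. Suppose that $d\in\mathcal D$, $\gamma\in\mathbb Z$ and $dx\le\gamma$ on $Q$, and let $H:=\{x:dx=\gamma\}$. Then $\mathcal S^t_{\mathcal D}(Q)\cap H=\mathcal S^t_{\mathcal D}(Q\cap H)$. If this set is empty, then $dx\le\gamma-1$ on $\mathcal S^{t+1}_{\mathcal D}(Q)$.*

We write $\operatorname{wd}(d,R):=\sup_Rdx-\inf_Rdx$ for the width of a set $R$ in direction $d$.

## 1 The proof of the main result

This section proves Theorem 1(a). The idea is that polytopes on which all directions are ineffective can be averaged. If there are too many of them, some average is again such a polytope and has larger dimension.

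Put $M:=\binom{2n}{n}+1$. The polynomial argument in the first claim is due to Zakharov [17], who used it to bound the number of vertices of hollow polytopes. We include it for completeness.

**Claim 1.** *For any $x_1,\dots,x_M\in\mathbb Q^n$ there are a set $I\subseteq\{1,\dots,M\}$ with $|I|\ge2$ and positive rational weights $(\lambda_i)_{i\in I}$ with sum $1$ such that*
$$\text{every affine function that is integral at all }x_i,\ i\in I,\text{ is integral at }\sum_{i\in I}\lambda_ix_i.\tag{1}$$

*Proof.* Let $q$ be a common denominator of the points and put $v_i:=qx_i$. For each $I$ let $\Lambda_I\subseteq\mathbb Z^{n+1}$ be the group generated by the vectors $(v_i,1)$, $i\in I$. Choose a prime $p$ such that none of the groups $\mathbb Z^{n+1}/\Lambda_I$ has an element of order $p$.

The polynomials of degree at most $n$ in $n$ variables form a space of dimension $M-1$. Hence there is a nonzero $\xi\in\mathbb F_p^M$ with $\sum_i\xi_if(v_i)=0$ for all such polynomials $f$ over $\mathbb F_p$. Fix $j$ with $\xi_j\ne0$. We claim that in $\mathbb F_p$,
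$$\sum_{i_1,\dots,i_{p-1}}\xi_{i_1}\cdots\xi_{i_{p-1}}\prod_{l=1}^n\Big(1-(v_j+v_{i_1}+\dots+v_{i_{p-1}})_l^{\,p-1}\Big)=0.$$
The product has degree at most $n(p-1)$ in the $p-1$ vectors $v_{i_1},\dots,v_{i_{p-1}}$. So each of its monomials has degree at most $n$ in one of these vectors, and summation over the corresponding index gives zero.

The product equals $1$ if $v_j+v_{i_1}+\dots+v_{i_{p-1}}\equiv0\pmod p$, and it equals $0$ otherwise. The term with $i_1=\dots=i_{p-1}=j$ is nonzero, so some other term is nonzero too. This gives a set $I$ with $|I|\ge2$ and positive integers $a_i$ with $\sum_Ia_i=p$ and $\sum_Ia_iv_i\equiv0\pmod p$.

Put $\lambda_i:=a_i/p$. The vector $u:=\sum_I\lambda_i(v_i,1)$ is integral, and $pu\in\Lambda_I$. By the choice of $p$ we have $u\in\Lambda_I$, which implies (1). ∎

The prime in this proof depends on the points. We need weights that are bounded below independently of the points.

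**Claim 2.** *There is $\tau=\tau(n)\in(0,1)$ such that Claim 1 always holds with $\lambda_i\ge\tau$ for all $i\in I$.*

*Proof.* Suppose not. For each $t\ge2$ let $X^t=(x^t_1,\dots,x^t_M)$ be a counterexample for $\tau=1/t$. Let $U^t_I\subseteq\mathbb Z^I$ be the group of integer vectors of the form $(f(x^t_i))_{i\in I}$ with $f$ affine. For weights with sum $1$, condition (1) says that $u\lambda\in\mathbb Z$ for all $u\in U^t_I$.

Pass to a subsequence along which, for every $I$ and every $u\in\mathbb Z^I$, the truth value of "$u\in U^t_I$" is eventually constant. Let $U_I$ be the group of those $u$ for which it is eventually true. The groups $U_I$ are finitely generated, so there is $t_0$ with $U_I\subseteq U_I^{t_0}$ for all $I$. Claim 1, applied to $X^{t_0}$, gives a set $I$ and positive weights $\lambda$ with sum $1$ such that $u\lambda\in\mathbb Z$ for all $u\in U_I$.

Let $H^t$ and $H$ be the annihilators of $U^t_I$ and $U_I$ in the torus $(\mathbb R/\mathbb Z)^I$. The Fourier coefficients of their Haar probability measures are the indicator functions of $U^t_I$ and $U_I$. These converge pointwise, so the measures converge weakly. Since the class of $\lambda$ lies in $H$, each of its neighbourhoods meets $H^t$ for all large $t$.

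Rational points are dense in $H^t$. We therefore obtain rational vectors $\lambda^t\to\lambda$ with $u\lambda^t\in\mathbb Z$ for all $u\in U^t_I$. The all-ones vector belongs to $U^t_I$, so the entries of $\lambda^t$ sum to $1$ for large $t$. For large $t$ they also exceed $1/t$. This contradicts the choice of $X^t$. ∎

The next claim is Hoffman's form [11] of the argument behind Doignon's theorem [10].

**Claim 3.** *Let $Z$ be a nonempty finite set of points and let $C_1,\dots,C_h$ be convex sets. Suppose that no point of $Z$ lies in all of them, but any $h-1$ of them share a point of $Z$. Then some $h$ points of $Z$ are the vertices of a polytope that contains no other point of $Z$.*

*Proof.* The case $h=1$ is trivial. For $h\ge2$, call an $h$-element set $Y\subseteq Z$ *critical* if no point of $Z$ lies in all the sets $\operatorname{conv}(Y\setminus\{y\})$, $y\in Y$. Choosing a point of $Z\cap\bigcap_{j\ne i}C_j$ for each $i$ gives a critical set. Every element of a critical set is a vertex of its convex hull.

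Take a critical $Y$ that minimizes $|Z\cap\operatorname{conv}Y|$, and suppose that $Z\cap\operatorname{conv}Y\neq Y$. Choose $z\in(Z\cap\operatorname{conv}Y)\setminus Y$ in as many of the sets $\operatorname{conv}(Y\setminus\{y\})$ as possible. Choose $y_0\in Y$ with $z\notin\operatorname{conv}(Y\setminus\{y_0\})$, and let $Y'$ be obtained from $Y$ by replacing $y_0$ with $z$.

The hull of $Y'$ misses $y_0$, so $Y'$ is not critical. Hence some $z'\in Z$ lies in all the sets $\operatorname{conv}(Y'\setminus\{y'\})$, $y'\in Y'$. Such a point cannot be a vertex of $\operatorname{conv}Y$. It lies in $\operatorname{conv}(Y\setminus\{y_0\})$ and in every $\operatorname{conv}(Y\setminus\{y\})$ that contains $z$. This contradicts the choice of $z$. ∎

Fix a rational polytope $K\subseteq\mathbb R^n$ without integer points. A nonempty rational polytope $R\subseteq K$ is *$(\mathcal D,W)$-resistant* if every $d\in\mathcal D$ satisfies one of the following:

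- $dx$ is constant and integral on $R$;
- $\operatorname{wd}(d,R)>W$.

We use Khinchin's flatness theorem, see [6]. It gives a number $\mathrm{Flt}=\mathrm{Flt}(n)\ge1$ such that every nonempty polytope in $\mathbb R^k$, $1\le k\le n$, without integer points has width at most $\mathrm{Flt}$ in some nonzero integer direction.

**Claim 4.** *There is a set $\mathcal D$ with $|\mathcal D|\le\binom{n+2}2\binom{2n}n$ such that no polytope is $(\mathcal D,\tau^{-n}\mathrm{Flt})$-resistant.*

*Proof.* Put $W_k:=\tau^{k-n}\mathrm{Flt}$. We construct sets $\varnothing=\mathcal D_{n+1}\subseteq\mathcal D_n\subseteq\dots\subseteq\mathcal D_0$ such that
$$\text{no }(\mathcal D_k,W_k)\text{-resistant polytope has dimension at least }k.\tag{2}$$
This is trivial for $k=n+1$. Let $k\le n$ and suppose that $\mathcal D_{k+1}$ has been constructed.

*The new directions.* For a rational linear subspace $V$ of dimension $k$, let $\mathcal R_V$ be the family of $(\mathcal D_{k+1},W_k)$-resistant polytopes whose affine hull is a translate of $V$. Below we consider only those $V$ with $\mathcal R_V\neq\varnothing$.

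Choose an integer matrix $\pi_V$ with kernel $V$ that maps $\mathbb Z^n$ onto $\mathbb Z^{n-k}$. Put $K_{V,z}:=K\cap\pi_V^{-1}(z)$ and
$$Z_V:=\{z\in\mathbb Z^{n-k}:\ K_{V,z}\in\mathcal R_V\}.$$
This set is finite, and it is empty if $k=0$. If $R\in\mathcal R_V$ and the point $z=\pi_V(R)$ is integral, then $z\in Z_V$, because $K_{V,z}\supseteq R$.

For each $z\in Z_V$, the flatness theorem in $\pi_V^{-1}(z)$ gives a direction $d\in\mathbb Z^n$ that does not vanish on $V$ and satisfies $\operatorname{wd}(d,K_{V,z})\le\mathrm{Flt}$. Let $\mathcal E_V$ be an inclusion-minimal set that contains such a direction for every $z\in Z_V$. Let $\mathcal D_k$ consist of $\mathcal D_{k+1}$, all the sets $\mathcal E_V$, and the rows of all the matrices $\pi_V$.

To check (2), let $R$ be $(\mathcal D_k,W_k)$-resistant of dimension at least $k$. Since $W_k\ge W_{k+1}$, its dimension is exactly $k$, so $R\in\mathcal R_V$ for some $V$. The rows of $\pi_V$ are constant on $R$, hence integral on $R$. Therefore $\pi_V(R)\in Z_V$. Some $d\in\mathcal E_V$ is then nonconstant on $R$ and has width at most $\mathrm{Flt}\le W_k$ on it, a contradiction.

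*Counting them.* Put $h_V:=|\mathcal E_V|$. We show that
$$\sum_V\max\{1,h_V\}\le M-1.\tag{3}$$
The function $z\mapsto\operatorname{wd}(d,K_{V,z})$ is concave on $\pi_V(K)$. So the sets
$$\{z\in\pi_V(K):\operatorname{wd}(d,K_{V,z})>\mathrm{Flt}\},\qquad d\in\mathcal E_V,$$
are convex. If $Z_V\ne\varnothing$, they satisfy the hypothesis of Claim 3 by the minimality of $\mathcal E_V$. We obtain $h_V$ points of $Z_V$ that are the vertices of a polytope containing no other point of $Z_V$, and we *mark* the corresponding polytopes $K_{V,z}$. If $Z_V=\varnothing$, we mark one arbitrary member of $\mathcal R_V$.

Suppose that (3) fails. Take $M$ marked polytopes $R_i$ and rational points $x_i\in R_i$. Let $I$ and $\lambda$ be given by Claim 2, and put
$$R:=\sum_{i\in I}\lambda_iR_i\subseteq K.$$
Let $d\in\mathcal D_{k+1}$. If $d$ is constant on every $R_i$, $i\in I$, then it is constant on $R$, and its value there is integral by (1). Otherwise
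$$\operatorname{wd}(d,R)=\sum_{i\in I}\lambda_i\operatorname{wd}(d,R_i)>\tau W_k=W_{k+1}.$$
Thus $R$ is $(\mathcal D_{k+1},W_{k+1})$-resistant, and so $\dim R\le k$. It follows that all $R_i$, $i\in I$, belong to the same family $\mathcal R_V$.

A direction $d\in\mathcal D_{k+1}$ that does not vanish on $V$ now has width greater than $W_k$ on *every* $R_i$, $i\in I$, hence also on $R$. So $R\in\mathcal R_V$. Since $|I|\ge2$, at least two members of $\mathcal R_V$ are marked. Therefore $R_i=K_{V,z_i}$ for distinct vertices $z_i$ of the polytope given by Claim 3. The point $\pi_V(R)=\sum_I\lambda_iz_i$ is integral by (1), so it belongs to $Z_V$. It lies in that polytope and is not one of its vertices. This contradiction proves (3).

By (3), we added at most $\sum_V(n-k+h_V)\le(n-k+1)(M-1)$ directions. Summing over $k=0,\dots,n$ gives the claim with $\mathcal D:=\mathcal D_0$. ∎

The remaining step is the induction over faces used in [7].

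**Claim 5.** *There is $T'=T'(n)$ such that, for $\mathcal D$ as in Claim 4, every rational polytope $R\subseteq K$ satisfies $\mathcal S^{T'}_{\mathcal D}(R)=\varnothing$.*

*Proof.* Let $W:=\lfloor\tau^{-n}\mathrm{Flt}\rfloor$, $T_0:=1$ and $T_k:=1+(W+1)(T_{k-1}+1)$. We show that $T_k$ rounds suffice if $\dim R\le k$.

Let $R\neq\varnothing$, and take $d\in\mathcal D$ witnessing that $R$ is not resistant. If $d$ is constant on $R$, its value is fractional and one round suffices. This covers the case $k=0$.

Otherwise $d$ takes at most $W+1$ integer values on $R$, and each section $R\cap\{x:dx=\gamma\}$ has dimension less than $k$. The first round gives $dx\le\lfloor\max_Rdx\rfloor$. By induction and Observation 3, every further $T_{k-1}+1$ rounds lower this bound by one. After $T_k$ rounds nothing remains. Take $T':=T_n$. ∎

Now let $cx\le\alpha$ be admissible for $Q$. We first arrange that
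$$\{r:\ Ar\le0,\ cr\ge0\}=\{0\},\qquad\text{where }Q=\{x:Ax\le b\}.\tag{4}$$
The same reduction appears in [4]. Since $cx$ is bounded above on $Q$, the cone $C$ in (4) satisfies $cr=0$. Let $Q'\supseteq Q$ be defined by those rows of $A$ that vanish on $C$. Choose an integer vector $r_0$ in the relative interior of $C$. Every other row is negative at $r_0$, so for each $x\in Q'$ we have $x+sr_0\in Q$ for all large integers $s$. Hence $cx\le\alpha$ is admissible for $Q'$, with the same gap.

Both $Q'$ and $c$ factor through an integer projection with kernel $\operatorname{span}C$ that maps $\mathbb Z^n$ onto the integer lattice of the image. The projected system satisfies (4): if $r$ is a recession direction of $Q'$ with $cr\ge0$, then $r+sr_0\in C$ for large $s$, and so $r\in\operatorname{span}C$. Directions for the projected system pull back to directions for $Q$, and by monotonicity the rank does not increase. Using the Hermite normal form [16], the projection can be chosen so that the bit size of the entries grows by a factor at most $n^{O(1)}$.

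Under (4), the set $K:=Q\cap\{x:cx\ge\alpha+1\}$ is a rational polytope without integer points. Add $c$ to the set $\mathcal D$ of Claim 4. One round gives $cx\le\alpha+G$. Suppose that the current relaxation satisfies $cx\le\gamma$ for an integer $\gamma>\alpha$. Its intersection with $\{x:cx=\gamma\}$ is contained in $K$. By Claim 5 and Observation 3, another $T'+1$ rounds give $cx\le\gamma-1$.

Since the projection may have lowered the dimension, we take $T(n):=1+\max_{k\le n}T'(k)$. This proves Theorem 1(a).

## 2 The proof of the polynomial bound

This section proves Theorem 2(a). A potential argument needs directions that separate a point from the integer hyperplanes by an inverse polynomial margin. We first construct a small set of directions that does this for all relevant points at once.

We use the following theorem of Reis and Rothvoss [14], which resolves a question of Kannan and Lovász [12]. Call an integer matrix $E$ *primitive* if it maps $\mathbb Z^k$ onto $\mathbb Z^j$, where $j\ge1$ is its number of rows.

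> There is $\rho=O(\log^3(2n))$, $\rho\ge1$, with the following property. Let $B\subseteq\mathbb R^k$, $k\le n$, be a nonempty bounded open convex set. If $\operatorname{vol}_j(EB)\ge\rho^j$ for every primitive $E$, then every translate of $B$ contains an integer point.

Put $W:=n^4\rho$. The next claim is a version of the enumeration step of Dadush [9] and of [14], with an added bound on the widths.

**Claim 6.** *Let $B\subseteq\mathbb R^k$, $1\le k\le n$, be a nonempty bounded open convex set without integer points. There is a primitive $E$ whose $j$ rows have width at most $W$ on $B$, such that every translate of the closure of $2E(B-B)$ contains at most $(12\rho)^j$ integer points.*

*Proof.* Choose a primitive $E$ that minimizes $\operatorname{vol}_j(EB)^{1/j}$. The minimum exists because only finitely many sublattices have bounded determinant. It is less than $\rho$ by the theorem above. Choose $s\ge1$ such that $C:=sEB$ has volume $\rho^j$. Every primitive image of $C$ in dimension $i$ then has volume at least $\rho^i$.

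Applying the theorem to $C$ gives $C+\mathbb Z^j=\mathbb R^j$. So $C$ contains a fundamental domain, and a set $X$ contains at most $\operatorname{vol}(X+C)$ integer points. For the translates in the claim, this is at most $\operatorname{vol}(3(C-C))\le(12\rho)^j$, by the Rogers–Shephard inequality $\operatorname{vol}(C-C)\le4^j\operatorname{vol}(C)$ [15].

Let $u\in\mathbb Z^j$ have coprime entries, and suppose that $hu\in C-C$ with $h>0$. Steiner symmetrization shows that $\operatorname{vol}_j(C)$ is at least $h/j$ times the lattice-normalized volume of the projection of $C$ along $u$. That volume is at least $\rho^{j-1}$, so $h\le j\rho$. Thus every nonzero integer vector has norm at least $1/(j\rho)$ in the norm defined by $C-C$.

The dual norm is the width on $C$. By John's theorem and Banaszczyk's inequality $\lambda_1(\Lambda)\lambda_j(\Lambda^*)\le j$ for Euclidean lattices of rank $j$ [2], there are $j$ independent integer directions of width at most $j^{5/2}\rho$ on $C$. Passing from independent vectors to a lattice basis costs a factor at most $j$ [5]. Multiplying $E$ by the resulting unimodular matrix proves the claim. ∎

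Fix a nonempty bounded open convex set $K\subseteq\mathbb R^n$ without integer points, and a number $0<r\le1/2$. Let $K_r$ be the set of centres of open Euclidean balls of radius $r$ contained in $K$. For $x\in K$ and an affine function $f$, put
$$w_x(f):=\sup\{f(x+v)-f(x):\ x+v\in K,\ x-v\in K\}.$$
This is a seminorm in $f$. Writing $\|f\|$ for the Euclidean norm of the linear part of $f$, we have
$$w_x(f)\le f(x)\ \text{ if }f\ge0\text{ on }K,\qquad\qquad w_x(f)\ge r\|f\|\ \text{ if }x\in K_r.\tag{5}$$
Put $\varepsilon:=1/(8n)$, $\eta:=1/(4n)$ and $\omega:=3n^2W$. A direction $d$ *serves* $x$ if
$$\operatorname{dist}(dx,\mathbb Z)\ge\varepsilon\quad\text{and}\quad w_x(d)\le\omega.$$

A point can lie very close to an integer flat without lying on it. The next claim shows that a few directions detect this situation at all scales.

**Claim 7.** *Let $d_1,\dots,d_k\in\mathbb Z^n$ be linearly independent, and let $f$ be an affine function whose linear part lies in their span. There is a set $\mathcal T(f)$ of $O(n\log(2n/r))$ directions with the following property. Suppose that $x\in K_r$ and $z\in\mathbb Z^k$ satisfy*
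$$w_x(d_i)\le2nW,\qquad|d_ix-z_i|<\varepsilon\qquad(i=1,\dots,k).$$
*Let $f(z)$ denote the value of $f$ on $\{y:d_iy=z_i\text{ for all }i\}$. If no member of $\mathcal T(f)$ serves $x$, then $|f(x)-f(z)|\le\eta\,w_x(f)$.*

*Proof.* For constant $f$ there is nothing to prove. Otherwise scale $f$ so that its linear part is $\sum_i\beta_id_i$ with $\|\beta\|_2=1$. Put $\Gamma:=2n^{3/2}W/r$. Let $\mathcal T(f)$ consist of the directions
$$d^{(s)}:=\sum_i\lfloor2^s\beta_i\rceil d_i,\qquad s\in\mathbb Z,\quad1\le2^s\le\Gamma^n/(\eta r),$$
where $\lfloor\cdot\rceil$ denotes a nearest integer.

By (5), the integer matrix with rows $d_i$ has all singular values at most $\Gamma$. Their product is at least $1$, so each of them is at least $\Gamma^{-n}$. Hence $w_x(f)\ge r\Gamma^{-n}$.

Put $\delta:=f(x)-f(z)=\sum_i\beta_i(d_ix-z_i)$, so that $|\delta|\le1/8$. Suppose that $|\delta|>\eta w_x(f)$. Then some $s$ in the given range satisfies $1/4\le2^s|\delta|<1/2$.

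Modulo $\mathbb Z$, the number $d^{(s)}x$ differs from $2^s\delta$ by at most $n\varepsilon/2=1/16$. So its distance from $\mathbb Z$ is at least $1/8\ge\varepsilon$. Moreover
$$w_x(d^{(s)})\le2^sw_x(f)+n^2W\le\frac1{2\eta}+n^2W\le\omega.$$
Thus $d^{(s)}$ serves $x$. ∎

We say that a set of directions *tests* $f$ if it contains $\mathcal T(f)$. If $f\ge0$ on $K$, then by (5) the conclusion of Claim 7 gives
$$|f(x)-f(z)|\le\eta f(x).\tag{6}$$

We also need an extension property. Suppose that an affine subspace $H$ meets $K$, and that an affine function on $H$ is nonnegative on $K\cap H$. Then it extends to an affine function that is nonnegative on $K$. For a nonconstant function, its zero set in $H$ misses the open set $K$, and therefore lies in a hyperplane that misses $K$. A suitable multiple of the equation of this hyperplane is the extension.

**Claim 8.** *There is a set $\mathcal D$ with $|\mathcal D|\le(O(\rho))^n\log(1/r)$ that contains a serving direction for every point of $K_r$.*

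*Proof.* We build a rooted tree and collect directions along the way. A node of *level* $k$ consists of:

- vectors $d_1,\dots,d_k$ that extend to a basis of $\mathbb Z^n$;
- a point $z\in\mathbb Z^k$, which defines the flat $H:=\{y:d_iy=z_i\text{ for all }i\}$;
- affine functions $\ell_1,\dots,\ell_k$ that are nonnegative on $K$ and satisfy
$$d_i=\ell_i+\sum_{h<i}\mu_{ih}\ell_h+\text{constant},\qquad|\mu_{ih}|\le\tfrac12.\tag{7}$$

A point $x\in K_r$ *reaches* the node if $|d_ix-z_i|<\varepsilon$ and $\ell_i(x)\le2W$ for all $i\le k$. By (5) and (7), this implies $w_x(d_i)\le2nW$, so Claim 7 applies.

The root has level $0$ and is reached by every point of $K_r$. For each node we add directions and create children. We show that a point $x$ that reaches the node and is served by none of these directions reaches a child. Let $x$ be such a point.

*Step 1: flats that miss $K$.* If $H\cap K=\varnothing$, the node is a leaf. This always happens at level $n$. There is an affine function that is positive on $K$ and vanishes on $H$, and we test it. Then (6) is impossible, so no such $x$ exists. From now on assume that $H\cap K\neq\varnothing$.

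*Step 2: comparing $x$ with the section.* We arrange that
$$\ell(x)\le2\sup_{K\cap H}\ell\qquad\text{for every affine }\ell\text{ that is nonnegative on }K.\tag{8}$$
At the root this is trivial. Otherwise let $\pi$ be the matrix with rows $d_1,\dots,d_k$. Let $\mathcal F$ be the set of affine functions on $\mathbb R^k$ that are nonnegative on $\pi K$ and equal $1$ at $z$. Their linear parts form a compact set that spans $\mathbb R^k$.

Choose $f_1,\dots,f_k\in\mathcal F$ whose linear parts have a determinant of largest absolute value, and test the functions $f_i\circ\pi$. By (6) we have $|f_i(\pi x)-1|\le2\eta$. By Cramer's rule, for each $f\in\mathcal F$ the function $f-1$ is a combination of the functions $f_i-1$ with coefficients in $[-1,1]$. Hence $f(\pi x)\le1+2n\eta=3/2$, and so $f(2z-\pi x)>0$.

As this holds for all $f\in\mathcal F$, separation gives $2z-\pi x\in\pi K$. Thus there is $y\in K$ with $(x+y)/2\in K\cap H$, and (8) follows.

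*Step 3: new directions.* Identify the integer points of $H$ with $\mathbb Z^{n-k}$, and apply Claim 6 to $K\cap H$. We obtain vectors $e_1,\dots,e_j$ that extend $d_1,\dots,d_k$ to part of a basis of $\mathbb Z^n$.

Extend the function $e_i-\inf_{K\cap H}e_i$ from $H$ to a function $\ell_{k+i}$ that is nonnegative on $K$. It is at most $W$ on $K\cap H$. The difference $e_i-\ell_{k+i}$ is constant on $H$, so it is a combination of $\ell_1,\dots,\ell_k$ and a constant. Subtracting from $e_i$ suitable integer multiples of $d_k,\dots,d_1$, in this order, gives a vector $d_{k+i}$ that satisfies (7). We add these vectors to $\mathcal D$.

By (8) we have $\ell_{k+i}(x)\le2W$, and hence $w_x(d_{k+i})\le2nW\le\omega$. Since $d_{k+i}$ does not serve $x$, there is $z'\in\mathbb Z^j$ with $|d_{k+i}x-z'_i|<\varepsilon$ for all $i\le j$.

*Step 4: the children.* Let $B\subseteq\mathbb R^j$ be the closure of the image of $K\cap H$ under $(d_{k+1},\dots,d_{k+j})$, and fix $b_0\in B$. Create a child for each integer point of $b_0+2(B-B)$. By Claim 6 there are at most $(12\rho)^j$ children. It remains to force $z'$ into this set.

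The polar of $B-B$ contains a $\frac12$-net $\mathcal N$, with respect to its own norm, of size at most $5^j$. For $u\in\mathcal N$, consider the function
$$y\longmapsto\max_{v\in B}uv-\sum_iu_i\,d_{k+i}y$$
on $H$. It is nonnegative on $K\cap H$. Extend it to a function that is nonnegative on $K$. The linear part of the extension lies in the span of $d_1,\dots,d_{k+j}$, and we test it with respect to these vectors.

By (6), we have $uz'\le\max_{v\in B}uv$. So $u(z'-b_0)\le1$ for all $u\in\mathcal N$. The net property gives $z'-b_0\in2(B-B)$, and therefore $x$ reaches a child.

Levels increase along the tree and no unserved point reaches a leaf, so every point of $K_r$ is served. A node has at most $(12\rho)^j$ children when the level increases by $j$. Hence the tree has at most $(n+1)(12\rho)^n$ nodes. Each node contributes at most $n$ directions and at most $n+5^n$ tests. The bound follows from Claim 7. ∎

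We now turn to $Q=\{x:a_ix\le b_i,\ i=1,\dots,m\}$ and the inequality $cx\le\alpha$. As in Section 1, we may assume (4). Put
$$g(x):=cx-\alpha,\qquad s_i(x):=b_i+1-a_ix,\qquad K:=\{x:\ g(x)>0,\ s_i(x)>0\text{ for all }i\}.$$
We may assume that $g$ is positive somewhere on $Q$. Then $K$ is nonempty and open, and it is bounded by (4). It has no integer point, because the data are integral.

The use of these shifted slacks in a convex potential is due to Bhardwaj and Narayanan [4]. We use a different potential, which treats all values of $g$ at once.

Let $\Delta\ge2$ be an upper bound for $\|c\|$, for all $\|a_i\|$, and for the values of $g$ and all $s_i$ on the polytope $Q\cap\{x:g(x)\ge0\}$. By Cramer's rule we may take $\log\Delta\le n^{O(1)}\varphi$. Let $\mathcal D$ consist of $c$ and the directions of Claim 8 for $r:=\Delta^{-2}$. Then $|\mathcal D|\le(\log n)^{O(n)}\varphi$.

On $Q$ we have $s_i\ge1$. Define
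$$\Phi(x):=\frac{\max\{g(x),0\}^{m+2}}{s_1(x)\cdots s_m(x)},\qquad\sigma:=\frac{\varepsilon}{2\omega}.$$

**Claim 9.** *If $x\in\mathcal S^{t+1}_{\mathcal D}(Q)$ and $\Phi(x)\ge\Delta^{-m}$, then*
$$\Big(1+\frac{\sigma^2}9\Big)\Phi(x)\le\sup\{\Phi(y):y\in\mathcal S^t_{\mathcal D}(Q)\}.$$

*Proof.* The hypothesis gives $g(x)\ge1/\Delta$, so $x\in K_r$. Let $d\in\mathcal D$ serve $x$. Write $x$ as a convex combination of points $y\in\mathcal S^t_{\mathcal D}(Q)$ with $dy\in\mathbb Z$. For each such $y$ put
$$u_0:=\frac{g(y)}{g(x)},\qquad u_i:=\frac{s_i(y)}{s_i(x)}.$$
The vector $v:=(y-x)/\sigma$ satisfies $|dv|\ge2\omega>w_x(d)$. So $x+v$ and $x-v$ are not both in $K$. This means that $|u_i-1|\ge\sigma$ for some $i\in\{0,\dots,m\}$.

The $m+2$ nonnegative numbers
$$\Phi(y)/\Phi(x),\ \ 1,\ \ u_1,\dots,u_m$$
have geometric mean $\max\{u_0,0\}$. Let $p$ be the largest and $q$ the smallest of them. The interval $[q,p]$ contains $1$, all $u_i$ with $i\ge1$, and the geometric mean. So it contains a number at distance at least $\sigma$ from $1$, and hence $\sqrt p-\sqrt q\ge\sigma/3$.

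Replace both $p$ and $q$ by $\sqrt{pq}$, and apply the inequality between the arithmetic and geometric means. This gives
$$\frac{\Phi(y)}{\Phi(x)}+1+\sum_{i=1}^mu_i\ \ge\ (m+2)u_0+\frac{\sigma^2}9.$$
Now average over the convex combination. Each $u_i$ is affine in $y$ and has average $1$. So the average of $\Phi(y)/\Phi(x)$ is at least $1+\sigma^2/9$. ∎

We have $\Phi\le\Delta^{m+2}$ on $Q$. By Claim 9, after $O(\sigma^{-2}m\log\Delta)=n^{O(1)}m\varphi$ rounds every remaining point satisfies $\Phi<\Delta^{-m}$. A point of $Q$ with $g\ge1$ has $\Phi\ge\Delta^{-m}$. So $cx<\alpha+1$ holds on the remaining set, and one more round gives $cx\le\alpha$. This proves Theorem 2(a).

## 3 The proof of the lower bounds

Both constructions place a segment above each vertex of a cube, in such a way that one direction can act quickly on only a few segments. For integer vectors $y$ and $v$, put
$$J(y,v):=\{(y,\theta v):\ 1/3\le\theta\le2/3\}.$$
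This segment has no integer point if the entries of $v$ are coprime. We write directions as $d=(d',d'')$, in accordance with the two blocks of coordinates. Given $w>0$, we say that $d$ *hits* $J(y,v)$ if $0<|d''v|<w$.

**Claim 10.** *If $Q\supseteq J(y,v)$ and no $d\in\mathcal D$ hits this segment, then $\mathcal S^t_{\mathcal D}(Q)\ne\varnothing$ for all $t\le w/6$.*

*Proof.* If $d''v=0$, then $d$ is integral on the whole segment. If $|d''v|\ge w$, the values of $\theta$ at which $d$ is integral form a grid with spacing at most $1/w$. So one round removes at most $1/w$ from each end of the parameter interval. After $t\le w/6$ rounds, the points with $\theta\in[1/3+t/w,\ 2/3-t/w]$ remain. ∎

**Proof of Theorem 1(b).** Number the vertices of $[0,1]^{n-2}$ as $y_s$ with $0\le s<2^{n-2}$. Put $v_s:=(N,sN+1)$, and let $Q$ be the convex hull of the segments $J(y_s,v_s)$. Its encoding length is $O_n(\log2N)$.

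An integer point of $Q$ would lie above a vertex of the cube, and hence in one of the segments. The entries of $v_s$ are coprime, so there is no such point.

Take $w:=N/2$ and write $d''=(e_1,e_2)$. If $e_2=0$, then $d''v_s$ is a multiple of $N$, and $d$ hits no segment. If $e_2\ne0$, the numbers $d''v_s$ differ pairwise by at least $N$, and $d$ hits at most one segment. So fewer than $2^{n-2}$ directions leave some segment unhit, and Claim 10 applies. ∎

**Proof of Theorem 2(b).** Let $n=2k+2$ and $N:=2^{k+1}=2^{n/2}$. In the variables $y_1,\dots,y_k,x_0,\dots,x_{k+1}$, define $Q$ by
$$0\le x_i\le Ny_i,\qquad0\le x_0-x_i\le N(1-y_i)\qquad(i=1,\dots,k),$$
$$N\le3x_0\le2N,\qquad Nx_{k+1}=x_0+\sum_{i=1}^k2^ix_i.$$
Counting the equation twice, these are $2n$ inequalities. They imply $y\in[0,1]^k$.

Above a vertex $y$ of the cube they force $x_i=y_ix_0$. So the fibre there is $J(y,v_y)$, where
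$$v_y:=(N,Ny_1,\dots,Ny_k,a_y),\qquad a_y:=1+\sum_{i=1}^k2^iy_i.$$
The numbers $a_y$ run through the $N/2$ odd residues modulo $N$. In particular the entries of $v_y$ are coprime, and $Q$ has no integer point.

Suppose that $\mathcal S^t_{\mathcal D}(Q)=\varnothing$, and take $w:=6t$. By Claim 10, every segment is hit. We show that one direction hits at most $2w$ segments.

This is trivial if $w>N$, so let $w\le N$. Let $e$ be the last entry of $d$. Then $d''v_y\equiv ea_y\pmod N$. Put $h:=\gcd(e,N)$. If $d$ hits the segment above $y$, then $d''v_y$ is a nonzero multiple of $h$ of absolute value less than $w$. There are at most $2w/h$ such values. Each of them is congruent to $ea$ for exactly $h$ residues $a$ modulo $N$. So there are at most $2w$ hits.

It follows that $N/2\le12\,t\,|\mathcal D|$, which is the stated bound. ∎
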